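# The Deficiency of the Chi-Squared Test in Testing Uniformity over Large Alphabets under Missing-Ball Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider testing whether $n$ samples from $N$ categories are uniform, against alternatives outside an $\ell_p$ ball of radius $\epsilon$, $p\le2$. The limiting minimax risk is known to be $2\Phi(-u/2)$ for an explicit signal-to-noise ratio $u$, and Pearson's chi-squared test attains it. We ask how many more samples this test needs than the exactly minimax test. For $p<2$ and $n/N\to\lambda\in(0,\infty)$, the answer is $u^2(3+\lambda/3)$ plus a bounded oscillation of mean zero. In this regime we also find the minimax sample complexity up to an additive constant. For $p<2$ and $n$ polynomially separated from both $\sqrt N$ and $N$, the answer is exactly zero for all but a vanishing fraction of target risks. For $p=2$ it is unbounded and asymptotic to $u^2/\epsilon$. The main step shows that, for $p<2$, the symmetric two-point prior is least favorable up to an error smaller than the value of one observation.

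## I. Introduction

### A. Background and Motivation

Kipnis [1], [2] found the limiting minimax risk of uniformity testing when an $\ell_p$ ball is removed around the null. Under multinomial sampling, this limit is attained by his histogram statistic and by Pearson's statistic, for every $p\le2$. The limit therefore does not rank these tests, and it depends on $p$ only through a rescaling of the radius. It also allows the best test to save any number $o(n)$ of samples over either of them.

We count the saved samples. This count is the *deficiency* of Hodges and Lehmann [3], measured here against the test that is minimax at the given finite $n$ and $N$.

### B. Problem Formulation

We observe $n$ independent samples from a probability vector $Q$ on $N$ categories, with counts $O_1,\dots,O_N$. Throughout, $N$ is even and tends to infinity. Let $U$ be the uniform vector, fix $p\in(0,2]$, and set
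$$V_\epsilon:=\{Q:\|Q-U\|_p\ge\epsilon\}.$$
The risk of a possibly randomized test $\psi$ and the minimax risk are
$$R(\psi):=\mathbb E_U\psi+\sup_{Q\in V_\epsilon}\mathbb E_Q(1-\psi),\qquad R^*(n):=\inf_\psi R(\psi).$$
We use the parameters
$$\eta:=\epsilon N^{1-1/p},\quad h:=\eta^2,\quad \lambda:=\frac nN,\quad \sigma:=\frac n{\sqrt{2N}},\quad u:=h\sigma .$$

Let $S:=\sum_i\binom{O_i}2$ be the number of collisions. Pearson's statistic equals $2S/\lambda+N-n$, so the chi-squared and collision tests coincide. With the best threshold, their risk is
$$R_\chi(n):=\inf_k R(\mathbf 1\{S>k\}).$$
For a target risk $\gamma\in(0,1)$, define
$$n^*(\gamma):=\min\{n:R^*(n)\le\gamma\},\qquad n_\chi(\gamma):=\min\{n:R_\chi(n)\le\gamma\}.$$
The deficiency is $n_\chi-n^*$. With $\Phi$ and $\phi$ the standard normal distribution function and density, put
$$u_\gamma:=2\Phi^{-1}(1-\gamma/2),\qquad n_0:=u_\gamma\sqrt{2N}/\eta^2,\qquad \lambda_\gamma:=n_0/N.$$

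### C. Previous Work

For $p=1$, the order $\sqrt N/\epsilon^2$ of $n^*$ is due to Paninski [4], and the collision test attains it [5]. First-order optimality of the chi-squared test with many cells was studied by Holst [6] and Ermakov [7]; see [8] for intermediate efficiencies. Leading constants for small error probabilities appear in [9], [10].

The closest results are those of Kipnis for Poisson [1] and multinomial [2] sampling. They state that $R^*=2\Phi(-u/2)+o(1)$, so that $n^*=(1+o(1))n_0$.

Edgeworth expansions for occupancy statistics under a given $Q$ are available [11]. Deficiency is well understood in smooth parametric problems [3], [12], [13]. We know of no earlier deficiency result for the large-alphabet minimax problem.

### D. Contributions

We obtain the following, for any fixed $c>0$.

| Norm | Range | Deficiency $n_\chi-n^*$ |
|---|---|---|
| $p<2$ | $n\asymp N$ | $u_\gamma^2(3+\lambda_\gamma/3)$, plus a bounded term of mean zero |
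| $p<2$ | $N^{1/2+c}\le n\le N^{1-c}$ | $0$, outside a set of $\gamma$ of vanishing measure |
| $p=2$ | $N^{1/2+c}\le n=O(N)$ | $(1+o(1))\,u_\gamma^2/\epsilon$ |

In the first case we also prove
$$n^*(\gamma)=\frac{u_\gamma\sqrt{2N}+u_\gamma^2}{\eta^2}+\frac{u_\gamma\sqrt{2N}}4+O(1).\tag{1}$$
In the same case we give an explicit test with risk $R^*+o(1/n)$, and show that the test of [1] is strictly worse than Pearson's at order $1/n$.

### E. Significance of the contributions

When $n\asymp N$, previous results locate $n^*$ to within $o(N)$. Formula (1) reduces this to $O(1)$ and shows that the first-order prescription $n_0$ is too small by order $\sqrt N$.

For $p<2$, which includes total variation, no procedure saves more than boundedly many samples over Pearson's test in this regime. For $p=2$, the norm on which Pearson's statistic is built, order $N^{3/4}$ samples can be saved.

### F. Proof Technique

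One observation changes the risk by order $1/n$, so we need accuracy $o(1/n)$. Following the approach of Chibisov and others [12], [13], we compute differences of Bayes risks on the event where two tests disagree. We treat multinomial counts as conditioned Poisson variables by Fourier inversion, as in [2], [14]. Two-point priors and auxiliary maximum tests are also standard [1], [4], [15].

Two further steps are needed. First, we compare each alternative directly with the two-point alternative, with an error that vanishes as they approach each other. A stability form of Hölder's inequality absorbs this error when $p<2$. Second, we convert risk into samples by computing the Bayes risk of a test that discards its last observation.

### G. Paper outline

Section II collects preliminary results, and Section III states the main ones. Section IV evaluates them numerically, and Section V discusses their scope. Section VI contains the proofs, apart from four technical lemmas proved in the Appendix.

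## II. Preliminaries

### A. Regimes and notation

Fix $c_0>0$. We use two regimes:

- **(R1)** $c_0\le u\le1/c_0$ and $N^{1/2+c_0}\le n\le N/c_0$.
- **(R2)** (R1) holds and $n\ge c_0N$.

All estimates are uniform within the stated regime. Under (R1), $h\asymp1/\sigma$ is polynomially small in $N$, and $\sigma^2=n\lambda/2=O(n)$.

Put $\ell:=\log N$. We write $\tilde O(B)$ for a quantity bounded in absolute value by $B\ell^C$ for some constant $C$. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. The distance from $x$ to the nearest integer is $\langle x\rangle$, and $\xi$ is a standard normal variable independent of the data.

For a probability vector $Q$, set
$$x_i:=nQ_i-\lambda,\qquad D:=\tfrac12\sum_ix_i^2,\qquad \sigma_Q^2:=\sigma^2+\sum_ix_i^3 .$$
Let $Q^*$ have half its entries equal to $(1+\eta)/N$ and half equal to $(1-\eta)/N$. Then $Q^*\in V_\epsilon$, its coordinates are $x_i^*=\pm a$ with $a:=\lambda\eta$, and its value of $D$ is $u\sigma$.

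### B. Properties of the counts' histogram

Let $M_x\sim\mathrm{Pois}(\lambda+x)$, and let $\mathrm P_\mu$ be the Poisson mass function. The monic Charlier polynomials are defined by $e^{-\lambda z}(1+z)^m=\sum_kC_k(m)z^k/k!$. They satisfy
$$\mathbb EC_k(M_x)=x^k,\qquad \mathbb E[C_j(M_0)C_k(M_0)]=k!\lambda^k\mathbf 1\{j=k\},\qquad \tfrac12\sum_iC_2(O_i)=S-\sigma^2 .$$
Define
$$Z_k:=h\sum_iC_k(O_i)\mathbf 1\{O_i\le\ell\},\qquad Z:=(Z_3,Z_4),\qquad W:=-\tfrac12Z_3-\tfrac1{12}Z_4 .$$

**Lemma 1.** *Assume (R1). There is an event $\mathcal T$, depending only on the histogram, whose complement has negligible probability under $U$ and $Q^*$. On $\mathcal T$ we have $\max_iO_i\le\ell$ and, whenever $\varphi(m)=O((1+m)^6)$,*
$$\sum_i\varphi(O_i)-N\mathbb E\varphi(M_0)=\tilde O\big(\sigma|\varphi(2)-2\varphi(1)+\varphi(0)|+\sigma\sqrt\lambda+1\big).$$
*In particular, the left side is $\tilde O(\sigma)$, and $Z_3,Z_4,W=\tilde O(\sqrt\lambda+h)$.*

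### C. Minimax Bayesian setup

Let $\pi^*$ be the law of a uniformly random permutation of $Q^*$, and let $L$ be the likelihood ratio of the resulting mixture to the null. The Bayes risk and its minimum are
$$\rho(\psi)=1-\mathbb E_U[(L-1)\psi],\qquad \rho^*=1-\mathbb E_U(L-1)_+\le R^* .$$
Set
$$\kappa:=\sigma^2+\frac{u\sigma}2-\frac\lambda2-\frac{u^2(1+2\lambda)}{12},\qquad \theta:=\kappa-\frac12,\qquad \tau^2:=u^2\lambda\Big(3+\frac\lambda3\Big).$$

**Lemma 2.** *Assume (R1). There is a deterministic $h'=h+O(h^2)$ such that, on $\mathcal T$,*
$$\log L=h'(S+W-\kappa)+\tilde O(h^{3/2}).$$

This suggests the two tests
$$\psi_\chi:=\mathbf 1\{S>\kappa\},\qquad \psi^\circ:=\mathbf 1\{S+W+\xi/\ell>\kappa\}.$$
The small noise $\xi/\ell$ in $\psi^\circ$ simplifies Fourier inversion.

### D. Asymptotic normality and comparison of alternatives

For $\alpha=(\alpha_3,\alpha_4)$, let
$$\Psi_Q(t,\alpha):=\mathbb E_Qe^{\mathrm it(S-\sigma^2)+\mathrm i\alpha\cdot Z},\qquad v(\alpha):=12u^2\lambda\alpha_3^2+48u^2\lambda^2\alpha_4^2 .$$
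Note that $v(-\frac12,-\frac1{12})=\tau^2$. We measure the discrepancy between $Q$ and $Q^*$ by
$$\Delta:=D-u\sigma,\qquad B:=|\Delta|+\sum_i|x_i|\,|x_i^2-a^2| .$$

**Lemma 3.** *Assume (R1) and fix $K\ge1/c_0$. The following hold uniformly over $D\le K\sigma$, $|\alpha|\le\ell^K$ and $|t|\le\pi$.*

*(i) For some constant $K'$, $\Psi_Q(t,\alpha)$ is negligible when $|t|>\ell^{K'}/\sigma$.*

*(ii) Up to errors $\tilde O(\sigma^{-3/4})$,*
$$\Psi_Q(t,0)=e^{\mathrm itD-\sigma_Q^2t^2/2},\qquad \Psi_U(t,\alpha)=e^{-\sigma^2t^2/2-v(\alpha)/2}.$$

*(iii) Up to a negligible term,*
$$\Psi_Q(t,\alpha)=e^{\mathrm it\Delta}\Psi_{Q^*}(t,\alpha)+\tilde O\big((h|\alpha|+\sigma^{-2})B\big).$$

Inverting (i) and (ii) in $t$ approximates $\mathbb P_Q(S=j)$ by a normal density, with error $\tilde O(\sigma^{-7/4})$. The window $|j-\sigma^2-D|\le\ell\sigma$ therefore has mass $1-\tilde O(\sigma^{-3/4})$, and summing over it gives
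$$\sup_q\Big|\mathbb P_Q(S\le q)-\Phi\Big(\frac{q-\sigma^2-D}{\sigma_Q}\Big)\Big|=\tilde O(\sigma^{-3/4}).\tag{2}$$
For integers $j=\kappa+\tilde O(1)$, the same inversion gives
$$\sigma\,\mathbb E_U\big[\mathbf 1\{S=j\}e^{\mathrm i\alpha\cdot Z}\big]=\phi(u/2)e^{-v(\alpha)/2}+\tilde O(\sigma^{-3/4}).\tag{3}$$

**Lemma 4.** *Under (R2),*
$$\rho(\psi_\chi)=2\Phi(-u/2)+\tfrac14(1+2\lambda)h\,u\phi(u/2)+O(1/n).$$

### E. The least favorable prior

**Proposition 5.** *Let $p<2$. Suppose either that (R1) holds and $\psi=\mathbf 1\{S>q\}$ with $q\in\mathbb Z+\frac12$ and $|q-\kappa|\le1$, or that (R2) holds and $\psi=\psi^\circ$. Then*
$$R(\psi)=\rho(\psi)+\tilde O\Big(\frac1{n\sqrt N}\Big).$$

The first case includes $\psi_\chi$. The proof is in Section VI-A.

## III. Main Results

### A. The minimax risk

Let $e_n:=u\phi(u/2)/n$. This is minus the derivative of $2\Phi(-u/2)$ in $n$, so it is the first-order value of one observation.

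**Theorem 6.** *Let $p<2$ and assume (R2). Then $R(\psi^\circ)$, $R^*$ and $\rho^*$ agree up to $o(1/n)$, and $R_\chi=\rho(\psi_\chi)+o(1/n)$. Moreover,*
$$R_\chi-R^*=e_n\left[u^2\Big(3+\frac\lambda3\Big)+\frac{\langle\theta\rangle^2-\mathbb E\langle\theta+\tau\xi\rangle^2}\lambda\right]+o(1/n),\tag{4}$$
$$R^*=2\Phi(-u/2)+\tfrac14(1+2\lambda)h\,u\phi(u/2)+O(1/n).\tag{5}$$

The first term in (4) is the cost of ignoring $W$. The second arises because $S$ is an integer.

### B. Bounded deficiency

**Theorem 7.** *Let $p<2$ and $\eta\asymp N^{-1/4}$, and let $I\subset(0,1)$ be a compact interval. Put $d(\gamma):=u_\gamma^2(3+\lambda_\gamma/3)$. Uniformly over $\gamma\in I$, formula (1) holds and*
$$|n_\chi(\gamma)-n^*(\gamma)-d(\gamma)|\le1+\frac1{4\lambda_\gamma}+o(1).\tag{6}$$
*Furthermore,*
$$\int_I\big(n_\chi(\gamma)-n^*(\gamma)-d(\gamma)\big)\,\mathrm d\gamma\to0.\tag{7}$$

### C. Exact optimality for sparse samples

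**Theorem 8.** *Let $p<2$ and $N^{-1/4+c}\le\eta\le N^{-c}$ for a fixed $c>0$. Then the Lebesgue measure of*
$$\{\gamma\in(0,1):n_\chi(\gamma)\ne n^*(\gamma)\}$$
*tends to zero.*

The mean deficiency $d$ does not vanish as $\lambda\downarrow0$, but this is consistent with Theorem 8. For small $\lambda$, the bracket in (4) is concentrated on the rare sample sizes at which $\kappa$ is close to an integer.

### D. The Euclidean ball

**Theorem 9.** *Let $p=2$ and assume (R1). Then*
$$R^*=2\Phi(-u/2)+\tilde O(\eta^{3/2}),\qquad R_\chi=2\Phi(-u/2)+(1+o(1))\frac{u^2\phi(u/2)}{\sqrt2}\,\eta .$$
*Consequently, if $\gamma$ and $c>0$ are fixed and $cN^{-1/4}\le\eta\le N^{-c}$, then*
$$n_\chi(\gamma)-n^*(\gamma)=(1+o(1))\,u_\gamma^2/\epsilon .$$

### E. Comparison with the first-order minimax test

The test of [1] rejects for large values of $T^*:=\sum_iw^*_{O_i}$, where
$$w_m^*=\tfrac12\big(e^{-a}(1+\eta)^m+e^{a}(1-\eta)^m\big)-1 .$$
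It improves on Pearson's statistic under Poisson sampling [1]. With a fixed sample size the ranking is reversed.

**Proposition 10.** *Let $p<2$ and assume (R2). There is $c>0$ such that, for all large $N$,*
$$\inf_qR(\mathbf 1\{T^*>q\})\ge R_\chi+c/n .$$

## IV. Numerical Comparisons

The figures below are evaluations of the asymptotic formulas; we ran no simulations.

Take $\gamma=0.1$ and choose $\epsilon$ so that $n_0=N$. Then $d\approx36.07$. For $p<2$ and all large $N$, (6) shows that Pearson's test needs 35, 36 or 37 more samples than the minimax test. At $N=10^6$, the correction to $n_0$ in (1) is about 3,500 samples. For $p=2$, the leading term of the deficiency is about 159,000.

Gupta and Price [10] report a simulated error rate of 1.7% for the collision test at $n=N=10^4$ and $\eta=1/4$. Half the first-order risk is 1.36%, while half the two-term expression (5) is 1.72%.

## V. Discussions

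### A. Poisson sampling

Suppose the sample size is $M\sim\mathrm{Pois}(n)$ and the alternatives are still probability vectors. The minimax risk then lies between $\mathbb E\rho^*(M)$ and $\mathbb ER^*(M)$. The main terms of (5) have second derivative $O(n^{-2})$ in $n$. Hence, for $p<2$ under (R2), the Poisson and multinomial minimax risks differ by $O(1/n)$. We have not treated the unnormalized rate vectors allowed in [1].

### B. Remaining cases

We have not proved (1) for $p=2$ or for sparse samples. The regimes $n/N\to\infty$ and $\gamma\to0$ are also outside our results. For very small $\gamma$, the collision test is known to lose even at first order [10].

## VI. Proofs

### A. Proof of Proposition 5

Up to negligible changes in their error probabilities, both tests have the form $\mathbf 1\{S+\delta W+\xi/\ell>q\}$, with $\delta\in\{0,1\}$ and $|q-\kappa|\le1$. Let $\beta(Q)$ be the acceptance probability. By symmetry of the test,
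$$R(\psi)-\rho(\psi)=\sup_{Q\in V_\epsilon}\beta(Q)-\beta(Q^*).$$
By (2) and Lemma 1, $\beta(Q^*)=\Phi(-u/2)+o(1)$.

*Distant alternatives.* We have $\mathbb E_QS=(1-1/n)(\sigma^2+D)$. The variance formula for a U-statistic gives
$$\mathrm{Var}_QS\le\binom n2\sum_iQ_i^2+n^3\sum_iQ_i(Q_i-1/N)^2\le\sigma^2+(1+2\lambda)D+(2D)^{3/2}.$$
If $D>K\sigma$ with $K\ge2/c_0$, then $\mathbb E_QS-\kappa\ge D/2$. Chebyshev's inequality yields
$$\mathbb P_Q(S\le\kappa+D/4)\le16/K^2+o(1).\tag{8}$$

When $\delta=1$ we must also control $W$. Put
$$\bar C_k(x):=\mathbb E[C_k(M_x)\mathbf 1\{M_x\le\ell\}],\qquad k=3,4.$$
Differentiating a Poisson expectation in its mean takes a finite difference of the integrand. So $\bar C_k$ and its first three derivatives are $\tilde O(1)$ everywhere. Since $\bar C_k(0)$ is negligible and $\sum_ix_i=0$, independent Poisson counts give $\mathbb EW=\tilde O(hD)$.

Under (R2), Hoeffding's inequality gives $W-\mathbb EW=\tilde O(h\sqrt N)=\tilde O(1)$ outside a negligible event. That event remains negligible after conditioning on the total, which has probability $\asymp n^{-1/2}$ of being $n$. Thus $\beta(Q)\le16/K^2+o(1)$ in both cases. Fix $K$ so large that this is less than $\beta(Q^*)$.

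*Stability.* Now let $Q\in V_\epsilon$ have $D\le K\sigma$. Membership in $V_\epsilon$ means $\sum_i|x_i|^p\ge Na^p$. For $p<2$ there is $c_p>0$ with
$$y^2-1-\tfrac2p(y^p-1)\ge c_p(y-1)^2,\qquad y\ge0 .$$
Indeed, the left side is positive for $y\neq1$, and its ratio to $(y-1)^2$ tends to $2-p$ at $1$ and to $1$ at infinity.

Put $d_i:=\big||x_i|-a\big|$. Taking $y=|x_i|/a$ and summing gives $2\Delta\ge c_p\sum_id_i^2$. Also $|x_i||x_i^2-a^2|\le4(a^2d_i+d_i^3)$ and $a^2\sqrt N=\sqrt2u\lambda$. By Cauchy–Schwarz,
$$\Delta\ge0,\qquad B=O\big(\Delta+\lambda\sqrt\Delta+\Delta^{3/2}\big).\tag{9}$$

*Comparison with $Q^*$.* Let $\Psi_Q(t)$ be the characteristic function of $S-\sigma^2+\delta W$. Fourier inversion gives
$$\beta(Q)-\beta(Q^*)=\frac1{2\pi}\int_{\mathbb R}\frac{\Psi_{Q^*}(t)-\Psi_Q(t)}{\mathrm it}\,e^{-\mathrm it(q-\sigma^2)-t^2/(2\ell^2)}\,\mathrm dt .$$
The statistic is $O(N^2)$, so the range $|t|\le N^{-10}$ contributes $O(N^{-8})$. The range $|t|\ge\ell^2$ is negligible.

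Elsewhere write $t=2\pi k+t'$ with $|t'|\le\pi$. Since $S$ is an integer, $\Psi_Q(t)=e^{-2\pi\mathrm ik\sigma^2}\Psi_Q(t',\alpha)$ with $|\alpha|\le|t|$. By Lemma 3(i), only $t'=\tilde O(1/\sigma)$ matters.

For $k\ne0$, Lemma 3(iii) bounds the numerator by $\tilde O(B/\sigma)$. These intervals together contribute $\tilde O(B/\sigma^2)$.

For $k=0$ we have $|\alpha|=\tilde O(1/\sigma)$. So Lemma 3(iii) replaces the numerator by $(1-e^{\mathrm it\Delta})\Psi_{Q^*}(t)$, at a total cost $\tilde O(B/\sigma^2)$. Lemma 1 gives $\mathbb E_{Q^*}|W|=\tilde O(1)$, and hence by Lemma 3(ii),
$$\Psi_{Q^*}(t)e^{-t^2/(2\ell^2)}=e^{\mathrm itu\sigma-\sigma^2t^2/2}+\tilde O(\sigma^{-3/4}).$$
As $|1-e^{\mathrm it\Delta}|\le|t|\Delta$, substituting this costs $\tilde O(\Delta\sigma^{-7/4})$.

Put $z:=(q-\sigma^2)/\sigma-u=-u/2+o(1)$. Using (9) and $\Delta\le K\sigma$, we obtain
$$\beta(Q)-\beta(Q^*)=\Phi(z-\Delta/\sigma)-\Phi(z)+\tilde O\Big(\frac\Delta{\sigma^{3/2}}+\frac{\lambda\sqrt\Delta}{\sigma^2}\Big)+O(N^{-8}).$$
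The main term is at most $-c\Delta/\sigma$ for some $c>0$, and it absorbs the first error term. Maximizing what remains over $\Delta\ge0$ gives $\tilde O(\lambda^2/\sigma^3)=\tilde O(1/(n\sqrt N))$. ∎

### B. The excess Bayes risk

For every test,
$$\rho(\psi)-\rho^*=\mathbb E_U\big[(L-1)_+-(L-1)\psi\big].\tag{10}$$
The integrand lies between $0$ and $1+L$, so $\mathcal T^c$ contributes a negligible amount.

Assume (R1), and let $\psi=\mathbf 1\{S>J\}$, where $J$ is a possibly random integer with $J=\kappa+\tilde O(1)$ on $\mathcal T$. By Lemmas 1 and 2, the integrand vanishes on $\mathcal T$ unless $S$ lies in a window $\mathcal W$ of $\tilde O(1)$ integers around $\kappa$. In this window,
$$L-1=h(S+W-\kappa)+\tilde O(h^{3/2}),$$
and each value of $S$ has probability $O(1/\sigma)$ by (3). Therefore
$$\rho(\psi)-\rho^*=h\sum_{j\in\mathcal W}\mathbb E_U\big[\mathbf 1_{\mathcal T}\mathbf 1\{S=j\}\,r_j(W,J)\big]+\tilde O(h^{5/2}),\tag{11}$$
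where
$$r_j(w,k):=(j+w-\kappa)_+-(j+w-\kappa)\mathbf 1\{j>k\}\ge0.$$
Summing an arithmetic progression gives
$$2\sum_{j\in\mathbb Z}r_j(w,k)=(k-\theta+w)^2-\langle\theta-w\rangle^2.\tag{12}$$

From (11) and (2),
$$\rho^*=\rho(\psi_\chi)+\tilde O(h^2)=2\Phi(-u/2)+\tilde O(\sigma^{-3/4}).\tag{13}$$
For $p<2$, Proposition 5 now shows that $R^*$ and $R_\chi$ both equal $2\Phi(-u/2)+o(1)$. Since $R^*$ is nonincreasing in $n$ and $R_\chi\ge R^*$, both $n^*$ and $n_\chi$ are $(1+o(1))n_0$ in Theorems 7 and 8. This holds uniformly for $\gamma$ in compact subsets of $(0,1)$.

### C. Proof of Theorem 6

We use Esseen's inequality [16, XVI.3]. If $F$ and $G$ are distribution functions and $G$ has density at most $m$, then
$$\sup|F-G|\le\frac1\pi\int_{-T}^T\frac{|\hat F(r)-\hat G(r)|}{|r|}\,\mathrm dr+\frac{24m}{\pi T}.$$
Under (R2), $\tau\asymp1$. Apply the inequality with $T=\ell^K$, using (3) for $|r|>N^{-10}$ and $|W|\le N$ for smaller $r$. It shows that the null law of $W$ given $S=j\in\mathcal W$ is within $O(\ell^{-K})$ of $\mathcal N(0,\tau^2)$ in Kolmogorov distance, for every fixed $K$.

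Each $r_j(\cdot,k)$ is 1-Lipschitz, $W=\tilde O(1)$ on $\mathcal T$, and (11) has $\tilde O(1)$ terms. Taking $K$ large, we may therefore replace $W$ by an independent $\mathcal N(0,\tau^2)$ variable, with total error $o(1/n)$. Since $h\phi(u/2)/(2\sigma)=e_n/\lambda$, identity (12) gives, uniformly for integers $k=\kappa+\tilde O(1)$,
$$\rho(\mathbf 1\{S>k\})-\rho^*=\frac{e_n}\lambda\Big[(k-\theta)^2+\tau^2-\mathbb E\langle\theta+\tau\xi\rangle^2\Big]+o(1/n).\tag{14}$$

The bracket is minimized at $k=\lfloor\kappa\rfloor$, where $|k-\theta|=\langle\theta\rangle$. On $\mathcal T$, the sign of $L-1$ is that of $S-\kappa$ whenever $S\notin\mathcal W$. So, up to a negligible term, a threshold outside $\mathcal W$ is no better than the nearest end of $\mathcal W$. Together with Proposition 5, this proves $R_\chi=\rho(\psi_\chi)+o(1/n)$.

For $\psi^\circ$, discard the negligible event $|\xi|>\ell$ and average (11) over $\xi$. This replaces $r_j$ by $|y|\Phi(-\ell|y|)$, evaluated at $y=j+W-\kappa$. This function is Lipschitz uniformly in $\ell$, and its sum over any translate of $\mathbb Z$ is $O(1/\ell)$. The same normal replacement gives $\rho(\psi^\circ)-\rho^*=o(1/n)$. By Proposition 5,
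$$\rho^*\le R^*\le R(\psi^\circ)\le\rho^*+o(1/n).$$
Now (4) follows from (14), and (5) follows from (4) and Lemma 4. ∎

### D. Proof of Theorem 7

Since $h^2\asymp1/n$, (5) can be written as
$$R^*=2\Phi\Big(-\frac u2\Big(1-\frac{(1+2\lambda)h}4\Big)\Big)+O(1/n).$$
Solving for $n$ gives $n^*=n_0\big(1+(1+2\lambda_\gamma)h/4\big)+O(1)$, which is (1).

*The value of one observation.* Keep $N$ and $\epsilon$ fixed, and indicate the sample size by a subscript. From the definition of $\kappa$, we have $\theta_{n-1}=\theta_n-\lambda+o(1)$.

The first $n-1$ samples have $S-Y$ collisions, where $Y$ counts the earlier samples equal to the last one. Let $X_m:=\#\{i:O_i=m\}$. By exchangeability and Lemma 1, on $\mathcal T$ we have $Y\le\ell$ and
$$\mathbb P_U(Y=y\mid O)=\frac{(y+1)X_{y+1}}n=\mathrm P_\lambda(y)+\tilde O(N^{-1/2}).$$
The test $\psi_\chi$ for $n-1$ samples is $\mathbf 1\{S>\lfloor\kappa_{n-1}\rfloor+Y\}$. By (11), its excess over $\rho^*(n)$ is therefore (14) with $k=\lfloor\kappa_{n-1}\rfloor+Y$, averaged over $Y\sim\mathrm{Pois}(\lambda)$. Here
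$$\mathbb E\big(\lfloor\kappa_{n-1}\rfloor+Y-\theta_n\big)^2=\langle\theta_{n-1}\rangle^2+\lambda+o(1).$$
Subtracting (14) at $k=\lfloor\kappa_n\rfloor$ and using Theorem 6, we get
$$R_\chi(n-1)-R_\chi(n)=e_n\Big[1+\frac{\langle\theta_{n-1}\rangle^2-\langle\theta_n\rangle^2}\lambda+o(1)\Big].\tag{15}$$

*Proof of (6).* Define $F(n):=R_\chi(n)-e_n\langle\theta_n\rangle^2/\lambda$. By (15), $F(n-1)-F(n)=(1+o(1))e_n$. Interpolate $F$ linearly, and let $\nu\sim n_0$ solve $F(\nu)=\gamma$. For $n\sim n_0$, (4) gives
$$\frac{R_\chi(n)-\gamma}{e_n}=(1+o(1))(\nu-n)+\frac{\langle\theta_n\rangle^2}\lambda,$$
$$\frac{R^*(n)-\gamma}{e_n}=(1+o(1))(\nu-n)-d+\frac{\mathbb E\langle\theta_n+\tau\xi\rangle^2}\lambda+o(1).$$
As $0\le\langle\cdot\rangle^2\le1/4$, both $n_\chi-\nu$ and $n^*+d-\nu$ lie in $[0,1+1/(4\lambda_\gamma)]$ up to $o(1)$. This proves (6).

*Proof of (7).* Let $\underline R_\chi(n):=\min_{m\le n}R_\chi(m)$. Since $F$ decreases at rate $e_n$ and $R_\chi-F=O(e_n)$, the minimum is attained at some $m=n-O(1)$. The function $\langle\cdot\rangle^2$ is 1-Lipschitz, so (15) is at least $-o(1/n)$. Hence $\underline R_\chi=R_\chi+o(1/n)$.

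The deficiency at $\gamma$ is the number of $n$ with $R^*(n)\le\gamma<\underline R_\chi(n)$. Integrating over $\gamma$,
$$\int_I(n_\chi-n^*)\,\mathrm d\gamma=\sum_{n:\,R^*(n)\in I}\big(R_\chi(n)-R^*(n)\big)+o(1).$$
Insert (4). Its first term gives a Riemann sum for $\int_Id(\gamma)\,\mathrm d\gamma$. Its second term is $1/n$ times a continuous function of $(\theta_n,u,\lambda)$ that has period one and mean zero in $\theta_n$.

Van der Corput's bound [17, Thm. 2.2] states that if $f''\asymp\delta$ on an interval of length $M$, then $\sum e^{2\pi\mathrm if(n)}=O(M\delta^{1/2}+\delta^{-1/2})$ over that interval. We have $\mathrm d^2\theta_n/\mathrm dn^2\asymp1/N$. By Weyl's criterion, $\theta_n$ is asymptotically equidistributed modulo one on every block of length proportional to $N$. Splitting the sum into blocks on which $u$ and $\lambda$ are nearly constant shows that the second term contributes $o(1)$. ∎

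### E. Proof of Theorem 8

It suffices to treat $\gamma$ in a compact subset of $(0,1)$. The relevant sample sizes then satisfy (R1), with $n\asymp\sqrt N/h$ and $\lambda=O(N^{-2c})$. Put $\omega:=N^{-c/2}$, and call $n$ *resonant* if $\langle\kappa_n\rangle\le\omega$.

*Non-resonant sample sizes.* By Lemmas 1 and 2, on $\mathcal T$,
$$\log L=h'\big(S-\kappa+\tilde O(N^{-c})\big).$$
So for non-resonant $n$, the test $\psi_\chi$ coincides on $\mathcal T$ with the likelihood ratio test, and $\rho(\psi_\chi)-\rho^*$ is negligible. Proposition 5 gives
$$R_\chi(n)-R^*(n)=\tilde O\big(1/(n\sqrt N)\big).$$
If $n^*(\gamma)=n<n_\chi(\gamma)$, then $R^*(n)\le\gamma<R_\chi(n)$. Summed over non-resonant $n$, these intervals have length $\tilde O(N^{-1/2})$.

*Resonant sample sizes.* We have $\kappa_{n+1}-\kappa_n\sim\lambda=o(\omega)$ and $\kappa_n=O(h^{-2})$. The resonant $n$ therefore form $O(h^{-2})$ runs. Each run has length $O(\omega/\lambda)$, and during it $\kappa_n$ crosses one integer $k$.

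Let $n_-<n_+$ be the non-resonant neighbors of a run. If $n^*(\gamma)$ lies in the run, then $R^*(n_+)\le\gamma<R^*(n_-)$. We bound the length of this interval.

Let $\rho_n$ be the Bayes risk of $\mathbf 1\{S>k\}$ with $n$ samples. At $n_+$ this test is $\psi_\chi$, so $R^*(n_+)\ge\rho_{n_+}$ up to a negligible term. Proposition 5 gives $R^*(n_-)\le\rho_{n_-}+\tilde O(1/(n\sqrt N))$. For $n_-<n\le n_+$, with $Y$ as above,
$$\rho_{n-1}-\rho_n=\mathbb E_U\big[(L-1)\mathbf 1\{S-Y\le k<S\}\big].$$
On $\mathcal T$, the indicator forces $k<S\le k+\ell$. This event has probability $\tilde O(h)$ by (3), and on it $L-1=\tilde O(h)$. The indicator also forces $Y\ge1$, which has conditional probability at most $\mathbb E[Y\mid O]=2S/n=O(\lambda)$.

Thus $\rho_{n-1}-\rho_n=\tilde O(\lambda h^2)$, and
$$R^*(n_-)-R^*(n_+)=\tilde O\big(\omega h^2+1/(n\sqrt N)\big).$$
Summing over the runs gives $\tilde O(\omega+N^{-1/2})\to0$. ∎

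### F. Proof of Theorem 9

For $p=2$ we have $V_\epsilon=\{Q:D\ge u\sigma\}$. Note that $\sigma^{-1/2}\asymp\eta$. For any test that rejects whenever $S>\kappa$, inequality (8) lets us restrict attention to $D\le K\sigma$.

*The minimax risk.* The lower bound is (13). For the upper bound, reject when $S>\kappa$ or $\max_iO_i>\ell$. The second condition adds a negligible Type I error. If some $x_i\ge2\ell$, the test rejects with probability tending to one. Otherwise $\sigma_Q^2=\sigma^2+\tilde O(\sigma)$, and (2) bounds each error by $\Phi(-u/2)+\tilde O(\sigma^{-3/4})$.

*Upper bound on $R_\chi$.* We have $\sum_ix_i^3\le(2D)^{3/2}$, and the function
$$D\mapsto\frac{D-u\sigma/2}{\sqrt{\sigma^2+(2D)^{3/2}}}$$
increases for $D\ge u\sigma$. Also $(2u\sigma)^{3/2}/\sigma^2=2\sqrt2\,u\eta$. By (2),
$$R(\psi_\chi)\le\Phi(-u/2)+\Phi\Big(-\frac{u/2}{(1+2\sqrt2u\eta)^{1/2}}\Big)+\tilde O(\eta^{3/2}).$$
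Expanding in $\eta$ gives the stated upper bound.

*Lower bound on $R_\chi$.* Take $x_1=\sqrt{2u\sigma(1-1/N)}$ and $x_i=-x_1/(N-1)$ for $i>1$. Since $x_1=o(n)$, this defines a probability vector. It has $D=u\sigma$ and $\sigma_Q^2/\sigma^2=1+(2\sqrt2+o(1))u\eta$. By (2), the threshold $\sigma^2+y\sigma$ has risk at least
$$\Phi(-y)+\Phi\big((y-u)\sigma/\sigma_Q\big)-\tilde O(\eta^{3/2}).$$
Only $y=u/2+o(1)$ can be asymptotically optimal. For such $y$, this expression equals
$$\Phi(-y)+\Phi(y-u)+(1+o(1))u^2\phi(u/2)\eta/\sqrt2,$$
and the first two terms sum to at least $2\Phi(-u/2)$.

Inverting the two expansions gives $n^*=n_0(1+o(\eta))$ and $n_\chi=n_0\big(1+u_\gamma\eta/\sqrt2+o(\eta)\big)$. Finally, $n_0u_\gamma\eta/\sqrt2=u_\gamma^2\sqrt N/\eta=u_\gamma^2/\epsilon$. ∎

### G. Proof of Proposition 10

By the generating function of the $C_k$, for $m\le\ell$,
$$w_m^*=\tfrac h2C_2(m)+\tfrac{h^2}{24}C_4(m)+O\big(h^3(1+m)^6\big).$$
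By Lemma 1, on $\mathcal T$ a test based on $T^*$ rejects when $S+Z_4/24+\tilde O(h)>\kappa+q_N$, for some deterministic $q_N$.

Suppose the proposition fails along a sequence. Pass to a subsequence on which $u$, $\lambda$, the fractional part of $\kappa$, and $q_N\in[-\infty,\infty]$ all converge. Call the last limit $q$, and measure $S$, $\kappa$ and $\theta$ from $\lfloor\kappa\rfloor$. By (3), given any fixed value of $S$, the pair $(Z_3,Z_4)$ converges in law to independent nondegenerate centered normals. We keep the same letters for the limits.

The integrand of (10) is nonnegative, so Lemma 2 and Fatou's lemma give
$$\liminf\frac\lambda{e_n}\big(\rho(\psi)-\rho^*\big)\ge2\,\mathbb E\sum_jr_j(W,J),\qquad J:=\lfloor\kappa+q-Z_4/24\rfloor .$$
If $q$ is infinite, so is the right side. Otherwise, by (12), it equals
$$\mathbb E(J-\theta)^2+\tau^2+2\,\mathrm{Cov}(J,W)-\mathbb E\langle\theta+\tau\xi\rangle^2 .$$
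Since $J$ is an integer, $\mathbb E(J-\theta)^2\ge\langle\theta\rangle^2$. Since $J$ is a nonconstant nonincreasing function of $Z_4$, we have $\mathrm{Cov}(J,W)=-\mathrm{Cov}(J,Z_4)/12>0$. Comparison with (4) gives $\liminf n\,(\rho(\psi)-R_\chi)>0$. As $R(\psi)\ge\rho(\psi)$, this is a contradiction. ∎

## Appendix: Proofs of Technical Lemmas

### A. Proof of Lemma 1

With $X_m=\#\{i:O_i=m\}$, let $\mathcal T$ be the event that $\max_iO_i\le\ell$ and
$$|X_2-N\mathrm P_\lambda(2)|\le\ell^2\sigma,\qquad |X_m-N\mathrm P_\lambda(m)|\le\ell^2(\sigma\sqrt\lambda+1)\quad(3\le m\le\ell).$$

Take independent Poisson counts with means $nU_i$ or $nQ_i^*$. Then $X_m$ is a sum of independent indicators, with variance $O(\sigma^2)$ for $m=2$ and $O(\sigma^2\lambda)$ for $m\ge3$. We have $Na^2=2u\sigma$ and
$$\partial_\mu^2\mathrm P_\mu(m)=\mathrm P_\mu(m-2)-2\mathrm P_\mu(m-1)+\mathrm P_\mu(m).$$
So the mean of $X_m$ differs from $N\mathrm P_\lambda(m)$ by $O(\sigma)$ for $m=2$ and by $O(\sigma\lambda)$ for $m\ge3$. Bernstein's inequality and the Poisson tail bound make $\mathcal T^c$ negligible. Conditioning on the total multiplies its probability by $O(\sqrt n)$.

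Since $\sum_iO_i=N\lambda$, subtracting an affine function from $\varphi$ does not change the quantity to be bounded. We may thus assume $\varphi(0)=\varphi(1)=0$, and the bound follows from the definition of $\mathcal T$. Finally, the second difference of $C_k$ at zero is $k(k-1)(-\lambda)^{k-2}$, which is $O(\lambda)$ for $k=3,4$. ∎

### B. Proof of Lemma 2

Put $b:=\operatorname{artanh}\eta$, $y_i:=O_i-\lambda$ and $m_i:=\tanh(by_i)$. For independent uniform signs $\varsigma_i$,
$$L=(1-h)^{n/2}\,\mathbb E\Big[e^{b\sum_i\varsigma_iy_i}\,\Big|\,\sum_i\varsigma_i=0\Big].$$
Expressing the constraint as a Fourier integral gives
$$L=(1-h)^{n/2}\,G\prod_i\cosh(by_i),\qquad G:=\frac{\int_{-\pi/2}^{\pi/2}\prod_i(\cos s+\mathrm im_i\sin s)\,\mathrm ds}{\int_{-\pi/2}^{\pi/2}\cos^Ns\,\mathrm ds}.$$

*The factor $G$.* We have $\sum_iy_i=0$, and on $\mathcal T$ both $\sum_iy_i^2$ and $\sum_iy_i^3$ equal $n+\tilde O(\sigma)$. Expanding $\tanh$, the sums $A_k:=\sum_im_i^k$ satisfy
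$$\frac{A_1}{\sqrt N}=-\frac{\sqrt2}3u\eta+\tilde O(\eta h),\qquad \frac{A_2}N=h\lambda+\tilde O(h^2),\qquad \sum_i|m_i|^3=\tilde O(\eta\sqrt N).$$
As $|m_i|\le1/2$, the range $|s|>\ell/\sqrt N$ is negligible. On the remaining range, the integrand in the numerator is
$$\cos^Ns\,\Big(1+\mathrm iA_1s+\tfrac12(A_2-A_1^2)s^2+\tilde O(h^{3/2})\Big).$$
Under the weight $\cos^Ns$, the mean of $s^2$ is $1/N+O(N^{-2})$. Hence
$$\log G=h(\lambda/2-u^2/9)+\tilde O(h^{3/2}).$$

*The constant term.* Let
$$H(\lambda,\eta):=\tfrac\lambda2\log(1-h)+\mathbb E\log\cosh\big(b(M_0-\lambda)\big).$$
This function is smooth for $\lambda\ge0$ and even in $\eta$. Since $\cosh b=(1-h)^{-1/2}$, both $H$ and $\partial_\lambda H$ vanish at $\lambda=0$. So $H/\lambda^2$ is smooth.

The fourth and sixth central Poisson moments are $\lambda+3\lambda^2$ and $\lambda+25\lambda^2+15\lambda^3$. Using $\log\cosh z=z^2/2-z^4/12+z^6/45+O(z^8)$ and expanding $H/\lambda^2$ in $\eta$,
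$$NH=N\lambda^2\Big[-\frac{h^2}4+h^3\Big(\frac29+\frac\lambda3\Big)+O(h^4)\Big]=-\frac{u^2}2+hu^2\Big(\frac49+\frac{2\lambda}3\Big)+O(h^2).$$

*The fluctuation.* Modulo affine functions of $m$,
$$(m-\lambda)^2=C_2,\qquad (m-\lambda)^4=C_4+6C_3+(6\lambda+7)C_2 .$$
Apply Lemma 1 to the remainder of $\log\cosh$ after its quartic term. This gives
$$\sum_i\log\cosh(by_i)-N\,\mathbb E\log\cosh\big(b(M_0-\lambda)\big)=h'(S-\sigma^2+W)+\tilde O(h^2),$$
where $h':=b^2-(\lambda+\frac76)b^4=h-(\lambda+\frac12)h^2+O(h^3)$.

Adding the three parts,
$$\log L=h'(S-\sigma^2+W)-\frac{u^2}2+h\Big(\frac\lambda2+\frac{u^2(1+2\lambda)}3\Big)+\tilde O(h^{3/2}).$$
The two constant terms sum to $-h'(\kappa-\sigma^2)+O(h^2)$. ∎

### C. Proof of Lemma 3

Define
$$\zeta(m):=sC_1(m)+\tfrac t2C_2(m)+h\big(\alpha_3C_3(m)+\alpha_4C_4(m)\big)\mathbf 1\{m\le\ell\},$$
and $f(x):=\mathbb Ee^{\mathrm i\zeta(M_x)}$. Conditioning independent Poisson counts on their total gives
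$$\Psi_Q(t,\alpha)=\frac1{2\pi\mathrm P_n(n)}\int_{-\pi}^\pi\prod_if(x_i)\,\mathrm ds,\qquad \mathrm P_n(n)=\frac{1+O(1/n)}{\sqrt{2\pi n}}.\tag{16}$$

*(i)* At most $8D/\lambda^2=O(N/\sigma)$ indices have $|x_i|>\lambda/2$. For the others, $\mathbb P(M_{x_i}=j)\ge c\lambda^j$ for $j=0,1,2$. In the identity
$$1-|f(x)|^2=\sum_{j,k}\mathrm P_{\lambda+x}(j)\mathrm P_{\lambda+x}(k)\big(1-\cos(\zeta(j)-\zeta(k))\big),$$
keep only the pairs $(0,1)$ and $(0,2)$. Write $\|\cdot\|$ for the distance to $2\pi\mathbb Z$. Since $\lambda=O(1)$, the triangle inequality gives, with another $c>0$,
$$\prod_i|f(x_i)|\le\exp\Big(-cn\|\zeta(1)-\zeta(0)\|^2-c\sigma^2\|\zeta(2)-2\zeta(1)+\zeta(0)\|^2\Big).$$
The two differences are $s-\lambda t+\tilde O(h\lambda^2)$ and $t+\tilde O(h\lambda)$. So the product is negligible outside a box $t=\tilde O(1/\sigma)$, $s=\tilde O(n^{-1/2})$. This proves (i), and we now work inside the box.

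*(ii)* Let
$$\bar\zeta(x):=\mathbb E\zeta(M_x)=sx+tx^2/2+h\big(\alpha_3\bar C_3(x)+\alpha_4\bar C_4(x)\big).$$
With $\mu=\lambda+x$, we have $C_2=C_2^{(\mu)}+2xC_1^{(\mu)}+x^2$, where $C_k^{(\mu)}$ are the Charlier polynomials of parameter $\mu$. It follows that
$$\mathrm{Var}\,\zeta(M_x)=\tilde O\big((1+|x|^3)/\sigma^2\big).$$
This is $o(1)$ for $|x|\le\sqrt{2K\sigma}$. So $g(x):=\log\big(f(x)e^{-\mathrm i\bar\zeta(x)}\big)$ is well defined, obeys the same bound, and satisfies
$$g(x)=-\tfrac12\mathrm{Var}\,\zeta(M_x)+O\big(\mathbb E|\zeta(M_x)-\bar\zeta(x)|^3\big).$$

For $\alpha=0$, orthogonality gives
$$\sum_i\mathrm{Var}\,\zeta(M_{x_i})=ns^2+4Dst+t^2\big(\sigma_Q^2+(1+2\lambda)D\big).\tag{17}$$
The two terms containing $D$ are $\tilde O(1/\sigma)$. The third absolute moment is at most a constant times
$$(|s|^3+|tx|^3)(\mu+\mu^{3/2})+|t|^3(\mu^2+\mu^3),$$
and these sum to $\tilde O(\sigma^{-3/4})$. Integrating over $s$ in (16) proves the first formula.

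For $Q=U$, truncation changes moments by negligible amounts. The variances then sum to $ns^2+\sigma^2t^2+v(\alpha)$. The third moments sum to $\tilde O(1/\sigma)$, because $\mathbb E|C_k(M_0)|^3=O(\lambda^2)$ for $2\le k\le4$. This proves the second formula.

*(iii)* Suppose a function $F$ and its first three derivatives are bounded by $A$ on $[-\lambda,1]$, and $|F(x)|\le Ax^3$ for $1\le x\le\sqrt{2K\sigma}$. We claim that
$$\sum_iF(x_i)-\sum_iF(x_i^*)=O(AB).\tag{18}$$
Let $P$ be the quadratic interpolating $F$ at $-a,0,a$. Its coefficients are $O(A)$. We have $F(x)-P(x)=O(A|x||x^2-a^2|)$, by the interpolation remainder for $x\le1$ and by the growth bound for $x>1$. Since $\sum_ix_i=\sum_ix_i^*=0$, the two sums of $P$ differ by $O(A|\Delta|)$. This proves (18).

The claim applies to $\bar C_3$ and $\bar C_4$ with $A=\tilde O(1)$. It also applies to $g$ with $A=\tilde O(\sigma^{-2})$. To see this, write
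$$e^{g(x)}-1=\sum_m\mathrm P_{\lambda+x}(m)\,E\big(\zeta(m)-\bar\zeta(x)\big),\qquad E(z):=e^{\mathrm iz}-1-\mathrm iz .$$
Here $\zeta(m)=\tilde O((1+m^2)/\sigma)$. On $[-\lambda,1]$, the function $\bar\zeta$ and its first three derivatives are $\tilde O(1/\sigma)$. Also $E(z)=O(z^2)$, $E'(z)=O(|z|)$, and the higher derivatives of $E$ are bounded. Hence every term produced by at most three differentiations is $\tilde O(\sigma^{-2})$.

Therefore
$$\prod_if(x_i)=\prod_if(x_i^*)\cdot\exp\big(\mathrm it\Delta+\mathrm ir+\tilde O(B/\sigma^2)\big),$$
where $r=\tilde O(h|\alpha|B)$ is real. Since $B=O(\sigma^{3/2})$, the last term in the exponent is $o(1)$. Integrating over the box in (16) and using $|f|\le1$ proves (iii). ∎

### D. Proof of Lemma 4

Use (16) with $\alpha=0$ and $Q\in\{U,Q^*\}$, in the variables $w=s\sqrt n$ and $z=t\sigma$. Under (R2), all the Poisson means lie in a compact subset of $(0,\infty)$. So $g$ has bounded fourth derivatives in $(s,t)$ near the origin. The third cumulants, averaged over $x=\pm a$, differ from their values at $x=0$ by $O(a^2)=O(N^{-1/2})$.

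By (17), in the box,
$$\sum_ig(x_i)=-\frac{w^2+z^2}2+\frac{P_3(\mathrm iw,\mathrm iz)}{\sqrt N}-\mathbf 1\{Q=Q^*\}\Big(\frac{2uwz}{\sqrt n}+\frac{(1+2\lambda)hz^2}2\Big)+\text{remainder}.$$
Here $P_3$ is a real cubic form with bounded coefficients, the same for both $Q$. The remainder and its gradient are $O((1+w^4+z^4)/N)$.

Exponentiate and integrate over $w$. The term $wz$ integrates to zero, so
$$e^{-\mathrm itD}\Psi_Q(t,0)=e^{-z^2/2}\Big(1+\frac{\Pi(\mathrm iz)}{\sqrt N}-\mathbf 1\{Q=Q^*\}\frac{(1+2\lambda)hz^2}2\Big)+\mathcal E(z),$$
where $\Pi$ is an odd real polynomial. Apart from a negligible term, $\mathcal E$ and its derivative are $O(e^{-z^2/4}/N)$. Since $\mathcal E(0)=0$, we get $\mathcal E(z)=O(|z|e^{-z^2/4}/N)$, again up to a negligible term.

For $q:=\lfloor\kappa\rfloor+\frac12$, use the lattice inversion formula
$$\mathbb P(S<q)=\frac12-\frac1{2\pi}\int_{-\pi}^\pi\frac{\operatorname{Im}\mathbb Ee^{\mathrm it(S-q)}}{2\sin(t/2)}\,\mathrm dt .$$
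The range $|t|\le N^{-10}$ contributes $O(N^{-8})$, and replacing $2\sin(t/2)$ by $t$ costs $O(1/N)$. With $y:=(q-\sigma^2)/\sigma$, we obtain, up to $O(1/N)$,
$$\mathbb P_U(S<q)=\Phi(y)+N^{-1/2}\Gamma(y),$$
$$\mathbb P_{Q^*}(S<q)=\Phi(y-u)+N^{-1/2}\Gamma(y-u)+\tfrac12(1+2\lambda)h\,\phi'(y-u).$$
Because $\Pi$ is odd, $\Gamma$ is an even polynomial times $\phi$.

Finally, $y=u/2+O(N^{-1/2})$. So the two $\Gamma$ terms cancel in $\rho(\psi_\chi)$ up to $O(1/N)$. The function $\Phi(-y)+\Phi(y-u)$ is stationary at $y=u/2$, and $\phi'(-u/2)=\frac u2\phi(u/2)$. The lemma follows. ∎

## References

[1] A. Kipnis, "The minimax risk in testing uniformity over large alphabets under missing-ball alternatives," *IEEE Trans. Inf. Theory*, vol. 72, no. 3, pp. 1831–1849, 2026. arXiv:2305.18111.

[2] A. Kipnis, "Sharp lower bound on the minimax risk for multinomial uniformity testing via a conditional central limit theorem," arXiv:2607.05223, 2026.

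[3] J. L. Hodges and E. L. Lehmann, "Deficiency," *Ann. Math. Statist.*, vol. 41, 1970.

[4] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price, "Collision-based testers are optimal for uniformity and closeness," arXiv:1611.03579, 2016.

[6] L. Holst, "Asymptotic normality and efficiency for certain goodness-of-fit tests," *Biometrika*, vol. 59, 1972.

[7] M. S. Ermakov, "Asymptotic minimaxity of chi-square tests," *Theory Probab. Appl.*, vol. 42, 1998.

[8] S. M. Mirakhmedov, "On the intermediate asymptotic efficiency of goodness-of-fit tests in multinomial distributions," *ESAIM Probab. Stat.*, vol. 26, 2022.

[9] D. Huang and S. Meyn, "Generalized error exponents for small sample universal hypothesis testing," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

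[10] S. Gupta and E. Price, "Sharp constants in uniformity testing via the Huber statistic," in *Proc. COLT*, 2022.

[11] S. M. Mirakhmedov, S. R. Jammalamadaka, and I. B. Mohamed, "On Edgeworth expansions in generalized urn models," *J. Theoret. Probab.*, vol. 27, 2014.

[12] P. J. Bickel, D. M. Chibisov, and W. R. van Zwet, "On efficiency of first and second order," *Int. Statist. Rev.*, vol. 49, 1981.

[13] V. E. Bening, *Asymptotic Theory of Testing Statistical Hypotheses*. VSP, 2000.

[14] L. Holst, "Two conditional limit theorems with applications," *Ann. Statist.*, vol. 7, 1979.

[15] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.

[17] S. W. Graham and G. Kolesnik, *Van der Corput's Method of Exponential Sums*. Cambridge Univ. Press, 1991.
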